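# A SHORT PROOF FOR THE CHANCE CONSTRAINED SPANNING TREE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** Ishii, Shiode and Nishida gave an $O(m^2n^2)$ algorithm that chooses a spanning tree together with the probability level of a chance constraint on its cost. We derive their theorem from one algebraic identity and the correctness of Prim's algorithm. As in their work, the edge costs are independent and normal, every spanning tree has positive variance, and real operations have unit cost. The algorithm returns an optimal solution if one exists, and the infimum otherwise. The original algorithm needs a tie-breaking rule, which we supply.

## 1. Introduction

Ishii, Shiode and Nishida [4] studied the minimal spanning tree problem with independent normal edge costs, treating the probability level of the chance constraint as a decision variable. The case of a fixed level is treated in [5]. The main theorem of [4] solves the problem in $O(m^2n^2)$ time on a graph with $n$ vertices and $m$ edges. It is reached through three monotonicity properties, two lemmas and five preparatory theorems.

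The shortest later route known to us is concave minimization over the bases of a matroid (Hassin and Tamir [3], Onn [9]; see also Nikolova [8]). On that route one eliminates the level and checks that the remaining function of mean and variance is concave. One then passes to a vertex of the convex hull of the mean–variance pairs, and shows that the greedy algorithm reaches every relevant vertex.

The proof below compares an *arbitrary* feasible solution with one of the computed trees at the *same* level. The reward for the level cancels, and what remains is a completed square. We therefore need no reduced objective, convex hull or extreme point, and no monotonicity or fixed point argument. We do not even need an optimal solution to exist.

The ingredients are known, and our contribution is their short assembly. The square is the error in the tangent bound for the square root, a linearization used by Bertsimas and Sim [2] and by Atamtürk and Gómez [1]. It is also a special case of a factorization inside the proof of Lemma 1 of [4]. The auxiliary weights, their crossing values and the formula for the best level come from [4], and Lemma 2 below is the usual observation behind parametric greedy algorithms. We know of no published proof of the theorem as short as this one, although a reader familiar with [1] or [2] could arrive at the same argument.

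Section 2 states the problem and the one result that we quote. Section 3 proves two lemmas on an auxiliary problem. Section 4 deduces the theorem and shows that it covers the algorithm printed in [4] once ties are broken correctly. Section 5 closes the paper.

## 2. Problem Formulation

Let $G$ be a connected simple graph with $n\ge2$ vertices and edges $e_1,\dots,e_m$. The edges have independent costs $c_j\sim N(\mu_j,\sigma_j^2)$. For a spanning tree $X$, put

$$E(X)=\sum_{e_j\in X}\mu_j,\qquad D(X)=\Big(\sum_{e_j\in X}\sigma_j^2\Big)^{1/2}.$$

As in [4], we assume $D(X)>0$ for every spanning tree. For a given $\lambda>0$, the problem is

$$P_0:\quad\text{Minimize } f-\lambda\alpha\quad\text{subject to }\ \Pr\Big\{\sum_{e_j\in X}c_j\le f\Big\}\ge\alpha,\quad \tfrac12<\alpha\le1,$$

over spanning trees $X$ and real numbers $f,\alpha$. Let $F$ be the standard normal distribution function. The substitution $\alpha=F(q)$ gives the equivalent problem (see the Appendix)

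$$P:\quad\text{Minimize } g(X,q)=E(X)+qD(X)-\lambda F(q)\quad\text{over spanning trees } X\text{ and } q>0.$$

The same formula defines $g(X,0)$. Arithmetic operations, comparisons, and evaluations of square roots, logarithms and $F$ count as one step each, as they implicitly do in [4].

We quote only the following result.

**Prim's algorithm [10].** Start from one vertex, and repeatedly add a lightest edge having exactly one end in the current tree. For any real edge weights, and however ties are broken, this produces a minimal spanning tree. It can be carried out in $O(n^2)$ time.

## 3. Auxiliary Problem $P_R$

For real $R$, let $P_R$ be the minimal spanning tree problem with edge weights $w_R(e_j)=R\mu_j+\sigma_j^2$. A tree $X$ then has weight $w_R(X)=RE(X)+D(X)^2$.

**Lemma 1.** Let $Y$ be a spanning tree, let $q>0$, and put $R=2D(Y)/q$. If $X$ is optimal for $P_R$, then $g(X,q)\le g(Y,q)$.

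**Proof:** Since $Rq=2D(Y)$,

$$
\begin{aligned}
R\,\{g(X,q)-g(Y,q)\}&=R\,\{E(X)-E(Y)\}+2D(Y)\{D(X)-D(Y)\}\\
&=w_R(X)-w_R(Y)-\{D(X)-D(Y)\}^2\ \le\ 0,
\end{aligned}
$$

and $R>0$. □

Let $R_1<\dots<R_\ell$ be the distinct positive numbers of the form $(\sigma_j^2-\sigma_i^2)/(\mu_i-\mu_j)$ with $\mu_i\ne\mu_j$. They cut $(0,\infty)$ into open intervals $I_0,\dots,I_\ell$, listed from left to right. Choose any point $s_k\in I_k$, and let $X_k$ be the tree that Prim's algorithm finds for $P_{s_k}$.

**Lemma 2.** $X_k$ is optimal for $P_R$ for every $R$ in the closure of $I_k$.

**Proof:** The difference $w_R(e_i)-w_R(e_j)$ is affine in $R$, and it either vanishes identically or has no zero in $I_k$. So $w_{s_k}(e_i)\le w_{s_k}(e_j)$ implies $w_R(e_i)\le w_R(e_j)$ on the closure of $I_k$. The run of Prim's algorithm that produced $X_k$ is therefore also a valid run for $P_R$. □

## 4. Algorithm for $P$

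For a fixed tree $X$, the derivative $\partial g/\partial q=D(X)-\lambda e^{-q^2/2}/\sqrt{2\pi}$ is strictly increasing on $q\ge0$ and eventually positive. Hence $g(X,\cdot)$ has a unique minimizer on $[0,\infty)$, namely

$$q(X)=\Big(\max\Big\{0,\ \log\frac{\lambda^2}{2\pi D(X)^2}\Big\}\Big)^{1/2}.$$

**[Algorithm]**

**Step 0:** Compute and sort $R_1,\dots,R_\ell$, and put $R_0=0$. Take $s_k=(R_k+R_{k+1})/2$ for $k<\ell$, and $s_\ell=R_\ell+1$.

**Step 1:** Compute $X_0,\dots,X_\ell$.

**Step 2:** Among the pairs $(X_k,q(X_k))$, return a pair $(X^*,q^*)$ with the least value of $g$. In a tie, prefer a pair with $q(X_k)>0$.

**Theorem.** Under the assumptions of Section 2, the algorithm runs in $O(m^2n^2)$ time. If $q^*>0$, then $(X^*,q^*)$ is optimal for $P$. If $q^*=0$, then $P$ has no optimal solution, and its infimum is $g(X^*,0)$.

**Proof:** (Validity) Let $(Y,q)$ be any feasible solution of $P$. The number $2D(Y)/q$ lies in the closure of some $I_k$, so Lemmas 2 and 1 give the last inequality in

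$$g(X^*,q^*)\ \le\ g(X_k,q(X_k))\ \le\ g(X_k,q)\ \le\ g(Y,q).\tag{4.1}$$

The other two hold by Step 2 and the definition of $q(X_k)$. This settles the case $q^*>0$.

Suppose $q^*=0$. If $q(X_k)>0$, the first inequality is strict by the tie rule. If $q(X_k)=0$, the second is strict because the minimizer is unique. So every feasible value exceeds $g(X^*,0)$, and $g(X^*,q)$ tends to $g(X^*,0)$ as $q\downarrow0$.

(Complexity) Since $\ell\le m(m-1)/2$ and $m\le n^2$, Step 0 takes $O(m^2\log m)\subseteq O(m^2n^2)$ time. Steps 1 and 2 take $O(n^2)$ time for each of the $\ell+1$ trees. □

The proof is now complete. The next two remarks relate it to the exact wording of Theorem 6 of [4].

**Remark 1.** The algorithm printed in [4] examines the midpoint trees $X_0,\dots,X_{\ell-1}$; its loop must be skipped if $\ell=0$. It may find them by Kruskal's algorithm [7], for which Lemma 2 has the same proof. In place of $X_\ell$ it examines a tree $X^L$ of least mean and a tree $X^U$ of greatest variance.

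By Lemma 2, $X_\ell$ minimizes $RE(X)+D(X)^2$ for all large $R$. So it has least mean and, subject to that, least variance. Suppose $X^L$ is chosen by this same rule, which is automatic when the $\mu_j$ are distinct. Then $g(X^L,\cdot)=g(X_\ell,\cdot)$, and (4.1) holds for the output of the printed algorithm. That output is thus optimal over $q\ge0$, the range in which [4] computes $q(X)$. The tree $X^U$ is not needed.

**Remark 2.** The printed algorithm can fail if $X^L$ is an arbitrary tree of least mean. Take $\lambda=\sqrt{14\pi}<7$ and the following graph on the vertices $u,v,a,b$.

| edge | $uv$ | $ua$ | $va$ | $ub$ | $vb$ |
|---|---|---|---|---|---|
| $\mu_j$ | 0 | 0 | 7 | 0 | 0 |
| $\sigma_j^2$ | 1 | 4 | 1 | 1 | 2 |

Here $\ell=2$, $R_1=1/7$ and $R_2=3/7$. At both midpoints $va$ is the unique lightest edge at $a$. So both midpoint trees contain it and have $g>7-\lambda>0$.

The tree $Z=\{uv,ua,vb\}$ has mean 0 and variance 7, and may serve as both $X^L$ and $X^U$. Since $q(Z)=0$, the printed algorithm then returns the value $-\lambda/2$. But $W=\{uv,ua,ub\}$ has mean 0 and variance 6. Hence $q(W)>0$ and $g(W,q(W))<g(W,0)=-\lambda/2$.

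## 5. Conclusion

The theorem of [4], with its ties repaired, follows from two facts. Every feasible solution is matched or improved, at its own level, by any optimal tree of one problem $P_R$. The $O(m^2)$ trees $X_0,\dots,X_\ell$ between them solve $P_R$ for every $R>0$.

Neither fact involves $\lambda$ or the form of $F$. The same list therefore serves for all $\lambda>0$, and it also contains an optimal tree for each fixed level $\frac12<\alpha<1$. We have not tried to improve the running time.

## Appendix. Equivalence of $P_0$ and $P$ ([4,6])

The cost of a tree $X$ is normal with mean $E(X)$ and standard deviation $D(X)>0$. So the chance constraint reads

$$F\Big(\frac{f-E(X)}{D(X)}\Big)\ge\alpha,$$

and it cannot hold for $\alpha=1$. The remaining levels $\frac12<\alpha<1$ correspond one to one to the numbers $q>0$ through $\alpha=F(q)$. The constraint then becomes $f\ge E(X)+qD(X)$. At the least admissible $f$, the objective $f-\lambda\alpha$ equals $g(X,q)$.
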